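# A Short Proof of Approximate Truthfulness for a Gradient-Filtered Distributed VCG Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Angeli (2025) add a gradient filter to a distributed VCG mechanism, to restrain agents who use different cost functions in different parts of the computation. Their main theorem states that, for a convergent algorithm with feasible outcomes, the mechanism is $\varepsilon$-incentive compatible after enough iterations and is asymptotically efficient. We derive this theorem from a telescoping sum and the Groves payoff identity, without classifying equilibria and without their two behavioural assumptions. As in their analysis, the subgradient in the fine is taken at the social outcome. Their displayed payment rule takes it at the last local state instead. That version is eventually $\varepsilon$-incentive compatible, for $0<\varepsilon<1$, exactly when truthful agents eventually escape the fine, and we show that this can fail. We also prove approximate voluntary participation against conservative, unfined opponents, under a subgradient condition that holds at a differentiable optimum and cannot be omitted.

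**Keywords:** mechanism design, distributed optimisation, incentive compatibility

## 1. Introduction

A distributed optimisation algorithm relies on each agent to compute with its true cost function. An agent who substitutes another function can move the result while appearing to follow the protocol (Sundaram and Gharesifard, 2019). The payments of Vickrey (1961), Clarke (1971) and Groves (1973), known as VCG payments, remove the motive by aligning each payoff with the social objective.

The effect of inexact optimisation on these payments is well understood. Nisan and Ronen (2007, Lemma 2.1) record that, for any algorithm, an agent's payoff equals the welfare at the computed outcome plus a term it cannot influence. Parkes and Shneidman (2004) and Tanaka et al. (2017) develop this idea for distributed algorithms. Theorem 1 of the latter paper allows surcharges on deviating agents, and its Proposition 1 deduces asymptotic incentive compatibility from asymptotic efficiency. Shao et al. (2025) combine an approximate VCG rule with penalties. Other payment schemes for distributed optimisation are studied by Angeli and Manfredi (2023), Chen and Wang (2026) and Xie et al. (2026).

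Zhong and Angeli (2025), cited below as ZA, address a further problem. The payment of one agent is computed by the others, who can inflate it at no cost to themselves. Their DeVCG-G mechanism fines inconsistent reports using the gradient filter of Angeli et al. (2023), and it allows agents to quit.

The main result of ZA is their Theorem 3, and we know of no proof of it other than theirs. That proof first shows that equilibria carry no fine. It then classifies the equilibria, using the fact that subgradients determine a convex function up to a constant (Rockafellar, 1970). Finally, it bounds the resulting constants by a limit argument and deduces participation.

We show that the classical Groves argument can replace this route. The theorem concerns the truthful profile, so it suffices to check that a truthful agent is not fined and that quitting obeys the same payoff formula as other deviations. The contributions are the following.

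1. We prove Theorem 3 of ZA from two short lemmas (Sections 4.1 and 4.2). We retain their premise of a convergent algorithm with feasible outcomes, and the convention of their analysis that the fine uses a subgradient at the social outcome. Their Assumptions 2 and 3 on agents' behaviour are not needed. The gain from a deviation is at most the optimality gap of a single run.
2. For the fine as displayed in ZA, we show that the same proof applies whenever truthful agents are unfined. If a truthful agent is fined, incentive compatibility fails for every $\varepsilon<1$ (Section 4.3). This can happen with quadratic costs (Section 5.1).
3. We treat separately the participation claim in their Lemma 5, for conservative opponents who avoid the fine (Section 4.4). It needs a subgradient condition. The condition holds at a differentiable optimum, and the conclusion can fail without it (Section 5.2).

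## 2. Problem Formulation

### 2.1 Basic notation and notions

The agents form the set $\mathcal N=\{1,\dots,N\}$. A profile is written $\nu=(\nu_i,\nu_{-i})$, and $\partial v(x)$ is the subdifferential of $v$ at $x$. Medians of vectors are taken component-wise, using the midpoint of the two central values for an even number of entries. For a bounded function $A$ on the feasible set $\mathcal X$, put
$$\operatorname{gap}_A(y)=A(y)-\inf_{\mathcal X}A .$$

### 2.2 Problem setup

Agent $i$ has a private cost $f_i$. The social problem is to minimise $F=\sum_{i\in\mathcal N}f_i$ over $\mathcal X$. The following is Assumption 1 of ZA.

**Assumption A (Costs).** The set $\mathcal X\subset\mathbb R^n$ is the non-empty interior of a compact convex set. Each $f_i$ belongs to the class $\mathcal V$ of Lipschitz functions $v:\mathcal X\to\mathbb R$ that are $\mu$-strongly convex, where $\mu>0$. Thus
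$$v(y)\ge v(x)+g^T(y-x)+\tfrac{\mu}{2}\|y-x\|^2\qquad(x,y\in\mathcal X,\ g\in\partial v(x)).$$

We write $L$ for a common Lipschitz constant of $f_1,\dots,f_N$.

A deterministic distributed algorithm and the agents' initial states are fixed. A *run* is specified by a non-empty group $S\subseteq\mathcal N$ and a function $w_j\in\mathcal V$ for each $j\in S$. Its *outcome* after $k$ steps is the median $y_k$ of the local states of the members of $S$.

**Assumption B (Algorithm).** In every run, the states and outcomes lie in $\mathcal X$, and $\operatorname{gap}_{A}(y_k)\to0$ for $A=\sum_{j\in S}w_j$.

This is part of the model of ZA, where outcomes belong to $\mathcal X$ and the authority guarantees that the algorithm meets the announced tolerance. The limit holds, for example, when all local states converge to the minimiser.

## 3. Truthful Mechanism Design

The mechanism and the notions in this section are due to ZA.

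### 3.1 Manipulation strategies

Let $\mathcal I$ be the set of participating agents. The *social sequence* is a run on $\mathcal I$. For $j\in\mathcal I$, *sequence $j$* is a run on $\mathcal I\setminus\{j\}$, omitted if this set is empty.

**Definition 1 (Strategies).** Agent $i$ either quits, written $\nu_i=\emptyset$, or selects functions $\nu_i=(v_i,(v_{ij})_{j\ne i})$ in $\mathcal V$. It then uses $v_i$ in the social sequence and $v_{ij}$ in sequence $j$. These are the *time-invariant sequence-dependent* (TISD) strategies. A strategy is *time-invariant sequence-independent* (TISI) if it is $\emptyset$ or all its functions coincide. It is *truthful*, written $f_i$, if they all equal $f_i$.

### 3.2 The DeVCG-G mechanism and its induced game

For a number of steps $k\ge1$, the mechanism $\Gamma_k$ has three stages.

**Outcomes.** The social sequence yields $o^*$, and sequence $j$ yields $o_j$. We suppress their dependence on $k$. Participant $i$ reports $v_i(o^*)$, the values $v_{ij}(o_j)$, and a subgradient $g_i\in\partial v_i(o^*)$.

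**Filter.** At each step of each of its runs, participant $i$ also reports its state and a subgradient, at that state, of the function it is using. The authority arranges these samples in one list $(\eta^t,\xi^t)_t$ and processes them in order, from a starting step of its choice. It replaces $\xi^t$ by the nearest vector $\tilde\xi^t$ satisfying finitely many constraints of the form
$$\sum_{l=0}^{r-1}(\tilde\xi^{t_l})^T(\eta^{t_{l+1}}-\eta^{t_l})\le0,\qquad t_0=t_r=t,\quad t_1,\dots,t_{r-1}<t. \tag{1}$$
ZA express the constraints through recursively computed numbers $F_i^{\tau,m}$. Unrolling the recursion makes each such number a maximum of sums along walks from $\tau$ to $m$, which gives (1). Only this form of the constraints matters below.

**Payments.** Participant $i$ pays
$$p_i=\sum_{j\in\mathcal I\setminus\{i\}}\bigl(v_j(o^*)-v_{ji}(o_i)\bigr)+\pi_i . \tag{2}$$
The *fine* $\pi_i$ is $0$ if $e_i=0$ and $1+ke_i$ otherwise, where
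$$e_i=\sum_t\|\tilde\xi^t-\xi^t\|^2+\sum_{j\in\mathcal I\setminus\{i\}}\max\bigl\{0,\ v_i(o^*)+g_i^T(o_j-o^*)-v_{ij}(o_j)\bigr\}. \tag{3}$$

An agent who quits pays nothing. The payoff is $u_i=-f_i(o^*)-p_i$, except that every payoff is $-\bar p$ when all agents quit. ZA take $\bar p$ sufficiently large, and $\bar p\ge\max_i\sup_{\mathcal X}f_i$ is enough here.

**Remark 1.** In their Section 4, ZA evaluate the subgradient in (3) at $o^*$, and their Definition 3 identifies the final truthful states with $o^*$. We follow this convention. Their displayed payment rule uses the last auxiliary subgradient, taken at the local state $x_i^k$ of the social sequence. The two versions agree at consensus. Section 4.3 covers the displayed one.

**Definition 2 ($\varepsilon$-Incentive Compatibility).** The mechanism $\Gamma_k$ is $\varepsilon$-IC if
$$u_i(\nu_i,f_{-i})\le u_i(f_i,f_{-i})+\varepsilon$$
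for every agent $i$ and every TISD strategy $\nu_i$, including quitting.

**Definition 3 (Asymptotic Efficiency).** The sequence $\{\Gamma_k\}$ is asymptotically efficient if there are positive $\varepsilon_k\to0$ such that, for all large $k$, $\Gamma_k$ is $\varepsilon_k$-IC and the truthful outcome satisfies $\operatorname{gap}_F(o^*)\le\varepsilon_k$.

Definition 2 expresses Definitions 3 and 9 of ZA in terms of strategies. Definition 3 implies both their Definition 4 and their Definition 5. They call the equilibrium *dominant* because the inequality also holds against arbitrary sequence-independent opponents (their Remark 3). Part (b) of Theorem 1 includes this property.

## 4. Properties analysis

Sections 4.1 and 4.2 contain the whole proof of the main theorem. Assumptions A and B hold throughout.

### 4.1 Sequence-independent manipulation strategies

The first lemma is the elementary fact that subgradients are cyclically monotone (Rockafellar, 1966).

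**Lemma 1.** A participant using a TISI strategy is never fined, whatever strategies the others use.

**Proof.** Let $v$ be its function, and suppose that the filter has left all samples before $t$ unchanged. With the choice $\tilde\xi^t=\xi^t$, the left side of (1) is at most
$$\sum_{l=0}^{r-1}\bigl(v(\eta^{t_{l+1}})-v(\eta^{t_l})\bigr)=0 .$$
Hence $\xi^t$ is feasible and is also left unchanged. By induction, the first sum in (3) vanishes. The second vanishes because $g_i\in\partial v(o^*)$. $\square$

### 4.2 Sequence-dependent manipulation strategies

Fix an agent $i$ and a TISD profile $\nu_{-i}$, and let $J$ be the set of the other participants. Define
$$W=f_i+\sum_{j\in J}v_j,\qquad h=\sum_{j\in J}v_{ji}(o_i),$$
where $o_i$ is the outcome of the run with functions $(v_{ji})_{j\in J}$. Neither $W$ nor $h$ depends on the strategy of agent $i$. From now on, $o^*$ denotes the social outcome when agent $i$ is truthful.

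**Lemma 2.** Every participating TISD strategy $\nu_i$ satisfies
$$u_i(\nu_i,\nu_{-i})\le u_i(f_i,\nu_{-i})+\operatorname{gap}_W(o^*). \tag{4}$$
If the others use TISI strategies, (4) also holds for $\nu_i=\emptyset$.

**Proof.** If agent $i$ participates and the social outcome is $y$, then (2) gives the Groves identity
$$u_i=h-W(y)-\pi_i . \tag{5}$$
By Lemma 1 the truthful payoff is $h-W(o^*)$, so the right side of (4) equals $h-\inf W$. This bounds (5), because $\pi_i\ge0$.

Now let agent $i$ quit against TISI opponents. If $J\ne\emptyset$, the social sequence becomes the run that defines $o_i$. Therefore
$$u_i=-f_i(o_i)=h-W(o_i)\le h-\inf W .$$
If $J=\emptyset$, then $u_i=-\bar p\le-\inf f_i=h-\inf W$. $\square$

**Theorem 1.** Let Assumptions A and B hold, and let the agents use TISD strategies in the mechanism of Section 3.2.

(a) (ZA, Theorem 3.) For every $\varepsilon\in(0,1)$, the mechanism $\Gamma_k$ is $\varepsilon$-IC for all sufficiently large $k$. The sequence $\{\Gamma_k\}$ is asymptotically efficient.

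(b) Fix $i$, $\nu_{-i}$ and $\varepsilon>0$. There is $k_0$ such that, for $k\ge k_0$, no participating strategy of agent $i$ gains more than $\varepsilon$ over truthfulness. If the others use TISI strategies, neither does quitting. If the convergence in Assumption B is uniform over runs, $k_0$ can be chosen independently of $i$ and $\nu_{-i}$.

**Proof.** The outcome $o^*$ comes from a run with objective $W$, so $\operatorname{gap}_W(o^*)\to0$ by Assumption B. Lemma 2 now gives (b).

For (a), take $\nu_{-i}=f_{-i}$, so that $W=F$ for every $i$. Put $\varepsilon_k=\operatorname{gap}_F(o^*)+1/k$. Then $\varepsilon_k\to0$, the mechanism $\Gamma_k$ is $\varepsilon_k$-IC by Lemma 2, and $\operatorname{gap}_F(o^*)\le\varepsilon_k$. $\square$

**Remark 2.** Given Assumption B, this proof uses only that the functions are convex and bounded. It covers deviations that activate the filter, and it is valid for every starting step of the filter.

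### 4.3 Subgradients at the local states

We next consider the displayed payment rule of ZA, in which $g_i\in\partial v_i(x_i^k)$. At the start of their Section 4.1, ZA state that TISI agents are not fined. For this rule, that statement about truthful agents is exactly what the theorem requires.

**Proposition 1.** Let Assumptions A and B hold, and take $g_i\in\partial v_i(x_i^k)$ in (3). All states and outcomes below refer to the truthful profile.

(a) If no agent is fined, $\Gamma_k$ is $\varepsilon$-IC for every $\varepsilon\ge\operatorname{gap}_F(o^*)$. Hence Theorem 1(a) holds if no agent is fined for large $k$.

(b) If some agent is fined, $\Gamma_k$ is not $\varepsilon$-IC for any $\varepsilon<1$.

(c) No agent is fined if the states $x_i^k$ coincide. No agent is fined for large $k$ if $\|x_i^k-o^*\|\to0$ and $\liminf_k\|o_j-o^*\|>0$ for all $i,j$.

**Proof.** The proof of Lemma 2 uses Lemma 1 only to know that the truthful agent is unfined. This gives (a).

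For (b), let a fined agent keep $v_i=f_i$ and switch to $v_{ij}=f_i+2L\operatorname{diam}\mathcal X$ for all $j\ne i$. The social sequence and sequence $i$ are unchanged. Its samples are still subgradients of $f_i$, so the first sum in (3) vanishes as in Lemma 1. The added constant makes the second sum vanish. The agent saves its whole fine, which exceeds $1$.

For (c), the first sum in (3) again vanishes. Strong convexity at $x_i^k$ and the Lipschitz bound give
$$f_i(o_j)-f_i(o^*)-g_i^T(o_j-o^*)\ge\tfrac\mu2\|o_j-x_i^k\|^2-2L\|x_i^k-o^*\| .$$
The right side is non-negative in the first case, and eventually positive in the second. $\square$

### 4.4 Participation against malicious opponents

We return to $g_i\in\partial v_i(o^*)$. Lemma 5 of ZA compares joining with quitting when the opponents understate their reports without being fined. Theorem 1 does not depend on this comparison, but it also has a short treatment.

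Call a participant $j$ *conservative* if $\partial v_j(x)\cap\partial v_{jl}(x)\ne\emptyset$ for all $x\in\mathcal X$ and $l\ne j$. This is the form in which ZA use their Assumption 3. A standard midpoint estimate replaces their appeal to Rockafellar's theorem.

**Lemma 3.** If $A,B\in\mathcal V$ have a common subgradient at every point, then
$$\tfrac\mu4\|y-z\|^2\le\operatorname{gap}_A(y)+\operatorname{gap}_B(z)\qquad(y,z\in\mathcal X).$$

**Proof.** Take a common subgradient at $m=(y+z)/2$. Add the strong convexity inequalities for $A(y)-A(m)$ and $B(z)-B(m)$. The linear terms cancel, and the two differences are at most the two gaps. $\square$

**Theorem 2.** Let Assumptions A and B hold. Fix a truthful agent $i$ and a profile $\nu_{-i}$ with $J\ne\emptyset$. Suppose that the agents in $J$ are conservative and are unfined for all large $k$. Put $G_k=g_i+\sum_{j\in J}g_j$, and assume
$$\liminf_{k\to\infty}G_k^T(o^*-o_i)\le0 . \tag{6}$$
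Then, for every $\varepsilon>0$ and all large $k$, agent $i$ gains at most $\varepsilon$ by quitting. Condition (6) holds if $W$ has a minimiser in $\mathcal X$ at which it is differentiable.

**Proof.** Let $q$ be the social outcome when agent $i$ quits. By (5) and Lemma 1, its gain is
$$D_k=W(o^*)-h-f_i(q).$$
For large $k$, the absence of fines and the convexity of $f_i$ give
$$v_{ji}(o_i)\ge v_j(o^*)+g_j^T(o_i-o^*)\quad(j\in J),\qquad f_i(o_i)\ge f_i(o^*)+g_i^T(o_i-o^*).$$
Their sum is $h+f_i(o_i)\ge W(o^*)+G_k^T(o_i-o^*)$. Hence
$$D_k\le L\|o_i-q\|+G_k^T(o^*-o_i). \tag{7}$$

Lemma 3, applied to $\sum_{j\in J}v_j$ and $\sum_{j\in J}v_{ji}$, shows that $\|o_i-q\|\to0$. Applied with $A=B$, it shows that $o^*$, $o_i$ and $q$ are Cauchy sequences in $k$. All the functions are Lipschitz, so $D_k$ converges. By (6) and (7), its limit is at most zero.

Finally, suppose that $W$ is differentiable at a minimiser $x^*\in\mathcal X$. Lemma 3 gives $o^*\to x^*$. The vectors $G_k\in\partial W(o^*)$ are bounded, and their cluster points lie in $\partial W(x^*)=\{0\}$. Thus $G_k\to0$, and (6) follows because $\mathcal X$ is bounded. $\square$

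**Remark 3.** Just before their Lemma 5, ZA use the relation $\liminf_k\|G_k\|\,\|o^*-o_i\|=0$, which implies (6). They infer it from $0\in\partial F(x^*)$. This inference can fail at a non-differentiable optimum, and so can the participation bound, as Section 5.2 shows.

## 5. Illustrative examples

Both examples have three agents and $\mathcal X=(-10,10)$. We use the distributed subgradient method of Nedić et al. (2010) on a complete graph, with step size $1/(k+2)$. Let $\bar x^k$ be the mean state of a run. Write agent $j$'s subgradient at $\bar x^k$ as $\bar x^k-a_j^k$, and put $Y_k=(k+1)\bar x^k$. The iteration becomes
$$x_j^{k+1}=\frac{Y_k+a_j^k}{k+2},\qquad Y_{k+1}=Y_k+\frac1{|S|}\sum_{j\in S}a_j^k . \tag{8}$$
Each new state is a convex combination of $\bar x^k$ and $a_j^k$. In the runs below, the states therefore stay in $[-9,3]$ and no projection is needed. Formula (8) also shows that they converge to the respective minimisers.

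### 5.1 A truthful agent can be fined under the displayed rule

Take $f_j(x)=x^2/2-a_jx$ with $(a_1,a_2,a_3)=(1,-1,0)$, and initial states $(1,1,-2)$. Let all agents be truthful, and put $t=1/(k+1)$ for $k\ge1$.

By (8), the social states are $(t,-t,0)$, so $o^*=0$ and $x_1^k=t$. The states in sequence 3 are $(2t,0)$, so $o_3=t$. With $g_1=f_1'(x_1^k)=t-1$, we obtain
$$f_1(o^*)+g_1(o_3-o^*)-f_1(o_3)=t^2/2>0 .$$
Agent 1 is thus fined for every $k\ge1$. By Proposition 1(b), this version of the mechanism is never $\varepsilon$-IC with $\varepsilon<1$. The profitable deviation is conservative, so Assumption 3 of ZA does not exclude it.

### 5.2 Participation can fail at a non-differentiable optimum

Take initial states $(2,-1,-1)$ and
$$f_1(x)=f_2(x)=\tfrac12x^2-3x,\qquad f_3(x)=\tfrac12x^2+5x+4\max\{x,0\}.$$
Then $F(x)=\frac32x^2-x+4\max\{x,0\}$ has minimum value $0$, attained at $x=0$. Let every evaluation function be truthful except $v_{31}=f_3-4$.

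In the social sequence, $Y_0=0$. The increment of $Y_k$ is $1/3$ if $Y_k<0$, is $-1$ if $Y_k>0$, and lies between these values if $Y_k=0$. Hence $Y_k\in[-1,1/3]$ for all $k$. Agents 1 and 2 have equal states for $k\ge1$, so
$$o^*=\frac{Y_{k-1}+3}{k+1}>0 .$$
In sequence 1, and in the social sequence after agent 1 quits, $Y_k=-(k+1)$. Thus $o_1=q=-1$.

Agent 3 is conservative, and all its samples are subgradients of $f_3$. Its only altered report passes the test in (3), because
$$f_3(o^*)+f_3'(o^*)(o_1-o^*)=-9-o^*-\tfrac12(o^*)^2<-\tfrac{17}{2}=v_{31}(o_1).$$
So nobody is fined, and the profile has the form described in Lemma 4 of ZA. Nevertheless, for every $k\ge1$, quitting gains agent 1
$$D_k=F(o^*)-F(-1)+4>\tfrac32 .$$
Condition (6) therefore cannot be omitted from Theorem 2. Nor can the statement about quitting in Theorem 1(b) be extended to all conservative, unfined opponents.

## 6. Future Work and Conclusion

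Section 5.2 leaves a design question: how to modify the fine so that it protects participation against malicious opponents for all non-differentiable costs. Opponents with time-varying strategies also require a different argument, since the term $h$ may then depend on the conduct of agent $i$.

For time-invariant strategies and a convergent algorithm with feasible outcomes, the main theorem of Zhong and Angeli reduces to the Groves argument once truthful agents are known to be unfined. When the subgradient in the fine is taken at the social outcome, convexity alone guarantees this.
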